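# Precomputed gains attain the optimal data assimilation rate for analytically forced 2D Navier–Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper characterizes exponentially convergent state estimation for the Navier–Stokes (NS) equations on a two-dimensional torus. The force is real analytic and either steady or time-periodic, and the output consists of $k\ge2$ independent linear sensors with smooth kernels. An exponentially convergent estimator, robust to small errors in the input and output, exists on every ball of initial conditions if and only if two conditions hold: solutions with equal outputs approach each other, and the Lyapunov exponents of the perturbations invisible to the sensors have a negative upper bound. In this case the estimator can be taken to be a copy of the NS equations driven by the innovation through a periodic gain *which depends on neither the estimate nor the data*. Such gains approach the best convergence rate of any causal estimator. As an application, any two such sensors suffice at any viscosity after a rapidly oscillating periodic change of the force of arbitrarily small amplitude. The results are existence statements and give no bound on the size of the gain.

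## 1. Introduction

Data Assimilation (DA) reconstructs the state of a physical model from incomplete measurements. Most sequential methods run a copy of the model and correct it by a gain applied to the innovation, the difference between measured and predicted outputs. They differ in how the gain is obtained.

Optimal filters propagate a value function or a conditional density, which is out of reach for fluid models. Extended and ensemble Kalman filters recompute the gain from the current estimate. Nudging and 3DVAR fix the gain in advance and are much cheaper. However, their convergence proofs for the NS equations require the sensors to resolve the flow, or one scalar component of it, down to a length which shrinks with the viscosity [4, 5, 6, 8]. This suggests that a gain must follow the flow in order to work with few sensors.

Frank, Tchrakian and Zhuk [1] used the skew-symmetry of the convective term to design an estimate-dependent gain for the Fourier–Galerkin (FG) model. Their sufficient condition is a matrix inequality which must hold at every instant. In their experiment the inequality fails, and the filter nevertheless converges. They asked how it is related to Lyapunov exponents, and whether it can be replaced by a condition on long-time averages.

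In this paper we answer both questions for the full NS equations, assuming a real-analytic steady or periodic force and at least two smooth sensors. We average the quadratic form of [1] along the perturbations which the sensors never see, and denote the supremum of these averages by $\lambda_H$. Theorem 4.1 shows the following.

- Robust exponential estimation is possible if and only if $\lambda_H<0$ and solutions with equal outputs approach each other.
- The supremum of the attainable rates is then $-\lambda_H$.
- Every smaller rate is attained by the filter equation of [1] with a periodic gain fixed before any data arrive.

Hence dependence of the gain on the flow neither reduces the set of sensors needed nor improves the supremum of the rates. Convergence holds on any prescribed ball of initial conditions, and robustness refers to sufficiently small input and output errors. The same gain works for all FG models of high enough order (Corollary 4.7). After a small, rapidly oscillating change of the force, two sensors are enough at any viscosity (Corollary 4.8).

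The construction rests on one observation. If the gain is switched rapidly, the innovation acts as a memory, and short runs of the model load this memory with time derivatives of the output error. The quadratic nonlinearity multiplies the stored numbers. In this way the model itself performs the state-dependent computations which are usually left to a Riccati equation or to an optimizer.

To our knowledge the sufficiency of a precomputed gain is new. The closest earlier results are these.

- Frank and Zhuk [2] obtained local convergence for ODEs with a flow-dependent gain. Their criterion needs at least as many sensors as nonnegative Lyapunov exponents, which other gains need not satisfy [3].
- Sufficient conditions for detectability of the NS equations are given in [4]. Determining modes and nudging are related in [7], for sufficiently many modes.
- One generic nonlinear functional is determining for a parabolic equation with finitely many equilibria [9]. For ODEs, observers with a nonlinear decoder exist under a distinguishability assumption [10].
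- The necessity part of our theorem follows a standard argument [11, 12].

We also borrow several ideas. Memoryless time-varying gains are the subject of Brockett's problem [13], and periodic controllers can stabilize finitely many linear plants at once [14]. Fast controls generate new motions in [15], and polynomial functions of an unknown parameter in [16]; see also [19] for stabilization of the NS equations with few actuators and outputs. The gradient step of Section 4.2 is that of extremum seeking [17], and our use of two memory cells resembles [18].

## 2. Mathematical preliminaries

**Notation.** Let $\Omega=(\mathbb R/2\pi\mathbb Z)^2$. Vorticities and forces are real and have zero mean. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, normalized so that $\|a\|^2=\sum_m|a_m|^2$ in terms of Fourier coefficients. $E$ is the Fréchet space of smooth functions with zero mean. $\mathbb A_\sigma$ is the Hilbert space with squared norm $\sum_m e^{2\sigma|m|}|a_m|^2$. For $\sigma>0$ its closed balls are compact in $E$.

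Set $u_a=\nabla^\perp\Delta^{-1}a$ and
$$B(a,b)=\tfrac12(u_a\cdot\nabla b+u_b\cdot\nabla a)=\tfrac12\operatorname{curl}\operatorname{div}(u_a\otimes u_b+u_b\otimes u_a),\qquad L_a\xi=\nu\Delta\xi-2B(a,\xi).$$

**Vorticity equation and sensors.** For $\nu>0$ we consider
$$\dot\omega=X(t,\omega):=\nu\Delta\omega-B(\omega,\omega)+f(t).\tag{2.1}$$

**Assumption 2.1.** The force $f$ is real analytic on $\mathbb R\times\Omega$ and $1$-periodic in time, possibly steady. The output operator is $H\omega=((h_i,\omega))_{i=1}^k$, where $k\ge2$ and $h_1,\dots,h_k\in E$ are linearly independent.

This assumption holds throughout. It covers Kolmogorov forcing, Fourier modes and smooth local averages.

Put $\ell=(h_1,\cdot)$ and $E_0=E\cap\ker H$. Fix a right inverse $J:\mathbb R^k\to E$ of $H$ whose values are trigonometric polynomials, and let $\Pi=I-JH$. We denote by $S$ the time-one map of (2.1). The output on $[0,1]$ of the solution starting from $a$ is denoted by $y_a\in C([0,1],\mathbb R^k)$.

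If $\omega,v$ solve (2.1), then $v-\omega$ solves the linear equation
$$\dot\xi=L_{(\omega+v)/2}\,\xi .\tag{2.2}$$
For $v=\omega$ this is the linearization of (2.1). We treat differences ($\kappa=1$) and linearized perturbations ($\kappa=0$) together by writing
$$\dot w=\Phi(\omega,w):=L_\omega w-\kappa B(w,w),\qquad\kappa\in\{0,1\}.\tag{2.3}$$

We use the following standard facts [20, 21].

- **(S1)** Equation (2.1) is globally well posed in $L^2$, and $\|\omega(t)\|\le e^{-\nu t}\|\omega(0)\|+(1-e^{-\nu t})\nu^{-1}\sup\|f\|$. On bounded sets of data and bounded time intervals, solutions depend smoothly on the data and the force, with bounded derivatives. Solutions with data in $E$ are smooth up to the initial time and depend continuously on the data in $E$. Existence, smoothness and dependence on the data persist when a bounded linear feedback with values in $E$ is added.
- **(S2)** Solutions of (2.1) and (2.2) are analytic in $(t,x)$ for $t>0$. For each ball in $L^2$ there is $\sigma>0$ such that their values at $t=1$ are bounded in $\mathbb A_\sigma$ when the data lie in that ball.
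- **(S3)** If the data for (2.1) converge weakly in $H^{-1}(\Omega)$, then the solutions converge in $E$, locally uniformly in $t>0$. The same holds for (2.2) if the data for $\omega,v,\xi$ converge weakly in $L^2$.

**Skew-symmetry of the bilinear term.** Since $(u_\omega\cdot\nabla\xi,\xi)=0$, a nonzero solution of $\dot\xi=L_\omega\xi$ satisfies
$$\frac1T\log\frac{\|\xi(T)\|}{\|\xi(0)\|}=\frac1T\int_0^T\frac{-\nu\|\nabla\xi\|^2-(u_\xi\cdot\nabla\omega,\xi)}{\|\xi\|^2}\,dt .\tag{2.4}$$
The matrix inequality of [1] makes the numerator, evaluated along the estimate, negative on all of $\ker H$ at every instant.

**Flat outputs.** A solution with analytic data need not be analytic in time at $t=0$. Its Taylor series still determines it, by an argument of Watson–Nevanlinna type [22].

**Lemma 2.2.** *Let $\omega,w$ solve (2.1), (2.3) with analytic initial data. If $Hw(t)=O(t^j)$ as $t\downarrow0$ for every $j$, then $Hw\equiv0$.*

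*Proof.* The pair $U=(\omega,w)$ solves $\dot U=\nu\Delta U+\operatorname{div}Q(U,U)+(f,0)$. The Fourier coefficients of the bilinear term $Q(U,U')$ are bounded by a constant times the convolution of $|U_m|$ and $|U'_m|$.

Consider the norm $\sum_me^{\sigma|m|}|U_m|$ with small $\sigma>0$, and the disc $D=\{t\in\mathbb C:|t|^2<t_0\operatorname{Re}t\}$. In this norm $\nabla e^{\nu t\Delta}$ is bounded by $C(\operatorname{Re}t)^{-1/2}$. So the Duhamel integral along the segment $[0,t]$ contributes a factor $C|t|(\operatorname{Re}t)^{-1/2}\le C\sqrt{t_0}$. For small $t_0$ the contraction principle extends $U$ to a bounded holomorphic function on $D$.

Let $n_{j,s}=\sup_D\sum_m|m|^s|\partial_t^jU_m|$. We claim that
$$n_{j,s}\le A^jR^{2j+s+1}(2j+s)!\,.$$
Choose $R\ge1$ so that this holds for $j=0$, and so that $f$ satisfies the same bounds for all $j$ with $A=1$. With $i=2j+s+2$, the equation gives
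$$n_{j+1,s}\le\nu n_{j,s+2}+C\sum_{j',s'}\binom j{j'}\binom{s+1}{s'}n_{j',s'}\,n_{j-j',s+1-s'}+R^{i+1}i!\,.$$
For fixed $l=2j'+s'$ the products of binomial coefficients add up to at most $\binom{i-1}l$. By induction the sum is therefore at most $A^jR^{i+1}i!$, and the claim follows with $A=\nu+C+1$.

All derivatives of $Hw$ thus extend continuously to $0\in\partial D$, and they vanish there. Taylor's formula gives $|Hw(t)|\le C^{j+1}j!\,|t|^j$ on $D$ for all $j$. Hence $|Hw(t)|\le Ce^{-c/|t|}$.

The function $\zeta\mapsto Hw(1/\zeta)$ is bounded and holomorphic on $\operatorname{Re}\zeta>1/t_0$, and it is $O(e^{-c|\zeta|})$. It must vanish, because a nonzero bounded holomorphic function on a half-plane has a convergent logarithmic integral along vertical lines. By (S2), $Hw(t)=0$ for all $t\ge0$. ∎

**Oscillating flows.** For $\theta\in\mathbb Z^2\setminus\{0\}$ set $D_\theta=(\theta\cdot\nabla)(\theta^\perp\cdot\nabla)$. For a smooth function $b$, let $W_N[b]\in E_0$ be the image under $\Pi$ of the zero-mean part of $Nb\sin(N\theta\cdot x)$. Both corrections tend to zero in $E$ as $N\to\infty$.

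The velocity of $W_N[b]$ is $-|\theta|^{-2}\theta^\perp b\cos(N\theta\cdot x)+o(1)$ in $L^2$. Therefore $W_N[b]\rightharpoonup0$ in $H^{-1}$, and for positive integers $i,j$
$$B(W_{iN}[b],W_{jN}[b'])\to\frac{\delta_{ij}}{2|\theta|^4}D_\theta(bb')\quad\text{as distributions}.\tag{2.5}$$
The limit is unchanged if the arguments are perturbed by $o(1)$ in $H^{-1}$.

Since $h_1\neq0$, we have $D_\theta h_1\ne0$ for some $\theta$. For this $\theta$ there is a trigonometric polynomial $b_*$ with
$$c_*:=\frac{\ell(D_\theta(b_*^2))}{2|\theta|^4}\neq0 .\tag{2.6}$$

Let $\mathcal W$ be the family of functionals obtained from $\ell$ by one or more operations $\lambda\mapsto\lambda(B(\cdot,g))$ with $g\in E_0$. All of them have smooth kernels.

**Lemma 2.3.** *The family $\mathcal W$ separates the points of $E$.*

*Proof.* Let $\mathcal N\subset E$ be the common kernel of $\mathcal W$. Then $B(\mathcal N,E_0)\subset\mathcal N\cap\ker\ell$.

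Take $a\in\mathcal N$, any $\theta$, and $g_N=\Pi\cos(N\theta\cdot x)$. We have $2B(a,g_N)=-W_N[\theta\cdot u_a]+o(1)$ in $L^2$. Apply $B(\cdot,W_N[b])$ and use (2.5). Since all kernels are smooth, the limit satisfies
$$D_\theta(b\,\theta\cdot u_a)\in\mathcal N\cap\ker\ell\quad\text{for all smooth }b.\tag{2.7}$$
In particular $(\theta\cdot u_a)D_\theta h_1=0$. At each point this is a product of two polynomials in $\theta$. So all the functions $D_\theta h_1$ vanish wherever the velocity of some element of $\mathcal N$ is nonzero.

Suppose that $a\ne0$. Choose $\theta$ and a small disc $O$ on which $\theta\cdot u_a\ne0$. By (2.7), $D_\theta b\in\mathcal N$ for all $b\in C_c^\infty(O)$. The velocity of $D_\theta b$ is analytic on the connected set $\Omega\setminus\overline O$.

If $b$ approaches the Dirac mass at the centre of $O$, this velocity approaches $\nabla^\perp D_\theta$ of the Green function. The latter is analytic away from the centre and unbounded, so it vanishes on no open set. Hence, for a suitable $b$, the velocity is nonzero on a dense subset of $\Omega\setminus\overline O$.

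It follows that every $D_\theta h_1$ vanishes both on $O$ and outside $O$. This contradicts $h_1\ne0$. ∎

## 3. Problem statement

Let the state and the output be given by
$$\dot\omega=X(t,\omega)+d(t),\qquad y(t)=H\omega(t)+\eta(t),\qquad\omega(0)=\omega_0 .\tag{3.1}$$
The initial state $\omega_0$ and the measurable errors $d,\eta$ are unknown. Put $\mu(t)=\operatorname{ess\,sup}_{s\le t}(\|d(s)\|+|\eta(s)|)$.

An *estimator* is any rule which produces $\hat\omega(t)$ from an initial guess $\hat\omega_0$ and the restriction of $y$ to $[0,t]$. As in [1], a *filter* is an estimator of the form
$$\dot{\hat\omega}=X(t,\hat\omega)+P(t)H^*(y-H\hat\omega),\qquad\hat\omega(0)=\hat\omega_0,\tag{3.2}$$
with a symmetric gain $P(t)$. We call the gain *precomputed* if it is a periodic, piecewise constant function of $t$ alone, whose values have finite rank and smooth range.

**Our goal is**, given a radius $\rho$ and a rate $q>0$, to find an estimator and constants $C,\varepsilon_0>0$ such that
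$$\|\hat\omega(t)-\omega(t)\|\le Ce^{-qt}\|\hat\omega_0-\omega_0\|+C\mu(t)\tag{3.3}$$
whenever $\|\omega_0\|,\|\hat\omega_0\|\le\rho$ and $\mu(t)\le\varepsilon_0$.

We say that $H$ is *determining* if any two solutions of (2.1) with $H\omega\equiv Hv$ on $[0,\infty)$ satisfy $\|\omega(t)-v(t)\|\to0$. A solution of $\dot\xi=L_{\omega(t)}\xi$ is *invisible* if $H\xi\equiv0$ on $[0,\infty)$. Define
$$\lambda_H=\sup\Big\{\limsup_{T\to\infty}\frac1T\log\|\xi(T)\|:\ \omega\text{ solves (2.1)},\ \xi\text{ is invisible}\Big\},\tag{3.4}$$
where the value $-\infty$ is allowed. Thus $\lambda_H$ is the supremum of the Lyapunov exponents of invisible perturbations. It is also the supremum of their upper long-time averages in (2.4).

## 4. Main results

In this section we give a necessary and sufficient condition for (3.3). We first reduce the theorem to a local and a global statement, which are proved in Sections 4.1–4.3. We then treat the FG model and an example.

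**Theorem 4.1 (Precomputed gains).** *Let Assumption 2.1 hold and let $q_0>0$. The following are equivalent.*

1. *$H$ is determining and $\lambda_H\le-q_0$.*
2. *For every $\rho>0$ and $q\in(0,q_0)$ some estimator satisfies (3.3).*
3. *For every $\rho>0$ and $q\in(0,q_0)$ there is a precomputed symmetric gain for which the filter (3.2) satisfies (3.3).*

A *program* of length $\tau$ is a piecewise constant function $G$ on $[0,\tau]$ whose values are linear maps $\mathbb R^k\to E$ with $HG$ symmetric. Every program comes from a symmetric gain of finite rank:
$$P=GJ^*+JG^*-J(HG)J^*\quad\text{satisfies}\quad PH^*=G .\tag{4.1}$$
For $d=0$ and $\eta=0$, the error $w=\hat\omega-\omega$ solves
$$\dot w=\Phi(\omega,w)-G(t)Hw\tag{4.2}$$
with $\kappa=1$. Its linearization at $w=0$ is (4.2) with $\kappa=0$. An interval on which $G=0$ is called a *free run*.

Let $\mathcal B$ be a closed ball in $L^2$, centred at zero, of radius at least $\nu^{-1}\sup\|f\|$. Let $K$ be the closure of $S\mathcal B$. By (S1) and (S2), $SK\subset K$, and $K$ is bounded in some $\mathbb A_\sigma$ and compact in $E$.

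**Proposition 4.2 (Small errors).** *Let statement 1 hold and let $q\in(0,q_0)$. There are $\delta_0>0$ and a program of integer length $T_1$ such that, for $\kappa=1$,*
$$\|w(T_1)\|\le\tfrac12e^{-qT_1}\|w(0)\|\quad\text{whenever }\omega(0)\in K,\ \|w(0)\|\le\delta_0 .$$

**Proposition 4.3 (Large errors).** *Let statement 1 hold and let $\delta_0>0$. There is a program of integer length $T_0\ge1$ such that, for $\kappa=1$, $\|w(T_0)\|\le\delta_0$ whenever $\omega(0),\hat\omega(0)\in\mathcal B$.*

*Proof of Theorem 4.1.* Statement 3 clearly implies statement 2.

*2 implies 1.* Let $\omega,v$ solve (2.1) with data of norm at most $\rho$. Feed the estimator with $y=Hv$ and $\hat\omega_0=v(0)$. Applying (3.3) to the true state $v$ gives $\hat\omega=v$. The same data arise from the true state $\omega$ with $\eta=H(v-\omega)$. Hence
$$\|v(t)-\omega(t)\|\le Ce^{-qt}\|v(0)-\omega(0)\|+C\sup_{[0,t]}|H(v-\omega)|,$$
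provided the supremum is at most $\varepsilon_0$. So $H$ is determining.

Now let $\xi$ be invisible along $\omega$, and take $v(0)=\omega(0)+\varepsilon\xi(0)$. For fixed $t$ the supremum is $O(\varepsilon^2)$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we get $\|\xi(t)\|\le Ce^{-qt}\|\xi(0)\|$. Since $\rho$ and $q<q_0$ are arbitrary, $\lambda_H\le-q_0$.

*1 implies 3.* If $\|d\|\le1$, the true state stays in the ball of radius $\rho_1=\rho+\nu^{-1}(1+\sup\|f\|)$. Let $\mathcal B$ have radius $\rho_1+2\rho+1$. Take $\delta_0$ from Proposition 4.2. Apply the program of Proposition 4.3 once, and then that of Proposition 4.2 $m$ times. The total length is $\Theta=T_0+mT_1$.

Suppose first that $d=0$, $\eta=0$ and $\omega(0),\hat\omega(0)\in\mathcal B$. Since $w=0$ solves (4.2), (S1) gives $\|w(T_0)\|\le\min(\delta_0,C_0\|w(0)\|)$, with $C_0$ independent of $m$. For large $m$ it follows that
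$$\|w(\Theta)\|\le2^{-m}e^{-qmT_1}C_0\|w(0)\|\le\tfrac12e^{-q\Theta}\|w(0)\| .\tag{4.3}$$

Extend the program $\Theta$-periodically and define $P$ by (4.1). Now allow errors with $\mu\le1$, and suppose that both states are in $\mathcal B$ at time $n\Theta$. By (4.3) and (S1),
$$\|w((n+1)\Theta)\|\le\tfrac12e^{-q\Theta}\|w(n\Theta)\|+C_1\mu((n+1)\Theta),$$
and $\|w(t)\|\le C_1(\|w(n\Theta)\|+\mu(t))$ at intermediate times.

Take $\varepsilon_0=\min(1,1/(2C_1))$. By induction $\|w(n\Theta)\|\le2\rho+1$ as long as $\mu(n\Theta)\le\varepsilon_0$, so both states are in $\mathcal B$ at these times. Summing the recursion gives (3.3). ∎

Both propositions need a uniform version of statement 1. Its proof is that of Fenichel's uniformity lemma [23].

**Lemma 4.4.** *Let statement 1 hold and let $q_1\in(0,q_0)$.*

- *(a) $\|S^n\omega-S^nv\|\to0$ uniformly over all $\omega,v\in K$ with equal outputs on $[0,\infty)$.*
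- *(b) There is $C_K$ such that $\|\xi(n)\|\le C_Ke^{-q_1n}\|\xi(0)\|$ for every invisible $\xi$ along a solution starting in $K$.*

*Proof.* Consider the triples $(\omega_0,v_0,\xi_0)$ such that $\omega_0,v_0\in K$, $\|\xi_0\|\le1$, the vectors $\xi_0$ and $v_0-\omega_0$ are linearly dependent, and the solution of (2.2) has $H\xi\equiv0$. With the weak topology for $\xi_0$, they form a compact set by (S3).

For each triple $\xi(n)\to0$. If $v_0=\omega_0$, this holds because $\lambda_H<0$. Otherwise $\xi$ is a multiple of $v-\omega$, and it holds because $H$ is determining.

The sets $\{\|\xi(n)\|<\frac12\}$, $n\ge1$, are open by (S3), so finitely many of them cover all triples. Hence every such $\xi$ halves its norm within a bounded number of steps. Shifting time and rescaling $\xi$, we obtain uniform exponential decay. This proves (a).

For (b), repeat the argument with $v_0=\omega_0$ and the sets $\{e^{q_1n}\|\xi(n)\|<1\}$. ∎

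### 4.1 Operations performed by short programs

Write $w=e+Jr$, where $r=Hw$ and $e=\Pi w\in E_0$. Put $z=(t,\omega,e)$. A program defines a continuous map, its *propagator*, on the space
$$\mathcal X=(\mathbb R/\mathbb Z)\times E\times E_0\times\mathbb R^k$$
of points $(z,r)$: we solve (2.1) and (4.2), starting the program at time $t$.

A map of $\mathcal X$ is *realizable* if, on every compact set, it can be approximated uniformly by propagators of arbitrarily short programs. Realizable maps are continuous, and they are closed under uniform limits on compact sets. They are also closed under composition. Indeed, one first approximates the outer map, and then uses the continuity of its approximation to choose the approximation of the inner map.

Let $\mathcal P$ be the space of functions $F(z)$ which are continuous polynomials in $(\omega,e)$, with coefficients smooth in $t$. Let $\partial_g$ denote the derivative with respect to $e$ in the direction $g\in E_0$. Define
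$$p(z)=H\Phi(\omega,e),\qquad M(z)=HD_w\Phi(\omega,e)J,\qquad\mathcal V(z)=(1,X(t,\omega),\Pi\Phi(\omega,e)),$$
and let $\mathcal L$ be differentiation along $\mathcal V$. The propagator of a free run of length $\tau$ satisfies
$$\mathcal S_\tau(z,r)=\big(z+\tau\mathcal V+O(\tau|r|+\tau^2),\ \ r+\tau p+\tau Mr+O(\tau|r|^2+\tau^2)\big),\tag{4.4}$$
uniformly on compact sets and in every Sobolev norm.

For a matrix $Z$, a linear map $\Gamma:\mathbb R^k\to E_0$ and $F\in\mathcal P^k$, put
$$A_Z(z,r)=(z,Zr),\qquad U_\Gamma(z,r)=(t,\omega,e+\Gamma r,r),\qquad T_F(z,r)=(z,r+F(z)).$$
Let $\mathcal I$ be the set of $F\in\mathcal P$ such that $T_{Fa}$ is realizable for every $a\in\mathbb R^k$. It is a vector space. Finally, define $F_0=p$ and $F_{j+1}=\mathcal LF_j-MF_j$.

**Lemma 4.5.** *Let $\kappa\in\{0,1\}$.*

- *(a) The maps $U_\Gamma$, $A_0$, and $A_Z$ with $\det Z>0$, are realizable.*
- *(b) The components of every $F_j$ belong to $\mathcal I$. If $F\in\mathcal I$, then $\mathcal LF-M_{11}F\in\mathcal I$.*
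- *(c) If $F,F'\in\mathcal I$ and $g\in E_0$, then $F^j\partial_g^jF'\in\mathcal I$ for all $j\ge1$.*
- *(d) If $F\in\mathcal I$ and $g\in E_0$, then $(z,r)\mapsto(t,\omega,e+F(z)g,0)$ is realizable.*
- *(e) If $\omega,e$ are analytic and every $F_j$ vanishes at $(0,\omega,e)$, then the solution of (2.3) with $w(0)=e$ has $Hw\equiv0$.*

*Proof.* (a) Apply the constant gain $G/\tau$ for time $\tau$. By Duhamel's formula the solution stays bounded in each Sobolev norm as $\tau\to0$. Thus $\dot w=-\tau^{-1}GHw+O(1)$, and the propagator converges to $w\mapsto e^{-GH}w$.

The choice $G=-\Gamma$ gives $U_\Gamma$. The choice $G=-J\Sigma$, with $\Sigma$ symmetric, gives $A_{\exp\Sigma}$. Symmetric matrices and their commutators span all matrices. So these exponentials generate the group of matrices with positive determinant. The map $A_0$ is a limit of such maps.

(b) By (4.4), $A_{I/\tau}\mathcal S_\tau A_{\tau I}\to T_p$ as $\tau\to0$. So $T_p$ is realizable.

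If $T_F$ is realizable and $\det Z>0$, then so is $T_{ZF}=A_ZT_FA_Z^{-1}$. For $k\ge2$ the diagonal sign matrices of determinant one add up to zero. Hence $-I$ is a sum of matrices with positive determinant. The same then holds for any $Z=(Z+cI)+c(-I)$, with $c$ large. Consequently $T_{ZF}$ is realizable for all $Z$, and the components of $F$ belong to $\mathcal I$.

Now let $F\in\mathcal I^k$, put $\varepsilon=\tau^{3/2}$, and consider
$$T_{F/\tau}\,A_{I/\varepsilon}\,T_{-\tau p}\,\mathcal S_\tau\,A_{\varepsilon I}\,T_{-F/\tau}.$$
The two maps on the right replace $r$ by $r_0=\varepsilon(r-F/\tau)=O(\tau^{1/2})$. By (4.4), the next two give the point
$$\big(z+\tau\mathcal V+O(\tau^{3/2}),\ \ r_0+\tau Mr_0+O(\tau^2)\big).$$
The remaining two turn its last coordinate into $r+\mathcal LF-MF+O(\tau^{1/2})$. Hence $\mathcal LF-MF\in\mathcal I^k$. This gives the claim about $F_j$. The scalar claim follows by applying it to $(F,0,\dots,0)$.

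(c) Perform the following five operations in order:

1. Add $F/\varepsilon$ to $r_1$.
2. Add $\varepsilon r_1g$ to $e$.
3. Add $F'$ to $r_2$.
4. Subtract $\varepsilon r_1g$ from $e$.
5. Subtract $F/\varepsilon$ from $r_1$.

Their only net effect is to add $F'(t,\omega,e+(F(z)+\varepsilon r_1)g)$ to $r_2$. Letting $\varepsilon\to0$ and replacing $g$ by $sg$, we find that $F'(t,\omega,e+sF(z)g)\in\mathcal I$ for all real $s$. The coefficients of this polynomial in $s$ belong to $\mathcal I$ as well.

(d) Apply $A_0$, add $F$ to $r_1$, add $r_1g$ to $e$, and apply $A_0$ again.

(e) Along the free run,
$$\dot r=F_0+O(|r|),\qquad\tfrac d{dt}F_j=F_{j+1}+MF_j+O(|r|).$$
The functions $r$ and $F_j$ vanish at $t=0$. If all of them are $O(t^n)$, then these equations show that all of them are $O(t^{n+1})$. So Lemma 2.2 applies. ∎

For the nonlinear equation $\mathcal I$ is much larger. It approximates every continuous function of the estimate and of the true output which vanishes when the predicted output is correct.

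**Lemma 4.6.** *Let $\kappa=1$. Let $\mathcal K$ be a compact set of points $z=(0,\omega,e)$ with $\omega$ and $e$ analytic. Let $\varphi$ be a continuous function on $\mathcal K$ which depends only on the pair $(\omega+e,y_\omega)$ and vanishes when $y_{\omega+e}=y_\omega$. Then $\varphi$ is a uniform limit on $\mathcal K$ of elements of $\mathcal I$.*

*Proof.* By (2.5) and (2.6) there is $g\in E_0$ with $\partial_g^2p_1=-2\ell(B(g,g))\ne0$. Lemma 4.5(c) then shows that $\mathcal I$ contains the squares of its elements. So $\mathcal I$ is an algebra.

Let $\mathcal R$ be the set of $F'\in\mathcal P$ such that, for each $F\in\mathcal I$, we have $F^mF'\in\mathcal I$ for some $m\ge1$. It is a vector space which contains $\mathcal I$ and the constants.

We claim that $\mathcal R$ is closed under $\partial_g$ and $\mathcal L$. Let $Y=F^m$ satisfy $YF'\in\mathcal I$, and put $\tilde{\mathcal L}=\mathcal L-M_{11}$. Then
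$$Y^2\partial_gF'=Y\partial_g(YF')-(YF')\partial_gY,\qquad Y^2\mathcal LF'=Y\tilde{\mathcal L}(YF')-(YF')\tilde{\mathcal L}Y .$$
Both right-hand sides belong to $\mathcal I$ by Lemma 4.5(b),(c). This proves the claim.

Put $v=\omega+e$. Then $\mathcal Lv=X(t,v)-Jp$. For a continuous linear functional $\lambda$ on $E$ we get
$$\partial_gp_1=\nu\ell(\Delta g)-2\ell(B(v,g)),\qquad\partial_g\mathcal L\lambda(v)=\nu\lambda(\Delta g)-2\lambda(B(v,g))-\lambda(J\partial_gp).$$
By induction $\lambda(v)\in\mathcal R$ for all $\lambda\in\mathcal W$. Hence $\lambda(\mathcal L^jv)\in\mathcal R$ for all $j\ge0$.

By the Stone–Weierstrass theorem, two things remain to be checked: $\varphi$ vanishes at the common zeros of $\mathcal I$, and $\varphi(z)=\varphi(z')$ whenever $\mathcal I$ does not separate $z$ from $z'$. The first follows from Lemma 4.5(b),(e).

For the second we may assume that $F(z)=F(z')\ne0$ for some $F\in\mathcal I$. Then every element of $\mathcal R$ takes equal values at $z$ and $z'$. By Lemma 2.3, so does $\mathcal L^jv$ for every $j\ge0$. The case $j=0$ gives $\omega+e=\omega'+e'$.

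Since $He=0$, we have $H\mathcal L^jv=y_\omega^{(j)}(0)$. So $y_\omega$ and $y_{\omega'}$ have the same Taylor series, and they coincide by Lemma 2.2. Thus $\varphi(z)=\varphi(z')$. ∎

### 4.2 Small errors

*Proof of Proposition 4.2.* We first take $\kappa=0$ and $\|w(0)\|\le1$. After a free run of length one, the state lies in a compact subset of $\mathcal X$. Apply $A_0$. By (S2), the error $e$ now lies in a ball of some radius $C_2$ in the Hilbert space $\mathbb A=\mathbb A_\sigma\cap\ker H$.

The components of $F_0,F_1,\dots$ are linear in $e$. We list them as $c_1,c_2,\dots$. They are bounded functionals on $\mathbb A$. They depend continuously in norm on $\omega\in K$, because the unit ball of $\mathbb A$ is compact in $E$.

Let $(g_i)$ be an orthonormal basis of $\mathbb A$. By Lemma 4.5(d) the two maps $e\mapsto e\pm\varepsilon c_j(e)g_i$ are realizable. Their composition is
$$e\mapsto e-\varepsilon^2c_j(g_i)c_j(e)g_i .$$
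Products of these maps approximate $\exp(-nQ_{m,n})$, where
$$Q_{m,n}e=\sum_{i\le m}\sum_{j\le n}c_j(g_i)c_j(e)g_i .$$
As $m\to\infty$, $Q_{m,n}$ converges to the nonnegative operator $Q_n=\sum_{j\le n}c_j^*c_j$. Both approximations hold in the operator norm of $\mathbb A$, uniformly on $K$.

The operator $\exp(-nQ_n)$ is a contraction, and
$$\sum_{j\le n}|c_j(\exp(-nQ_n)e)|^2=(Q_n\exp(-2nQ_n)e,e)_{\mathbb A}\le n^{-1}\|e\|_{\mathbb A}^2 .$$
So for each $n$ there is one realizable map which, for all $\omega\in K$, replaces $e$ by a vector $e_n$ with
$$\|e_n\|_{\mathbb A}\le2C_2,\qquad|c_j(e_n)|\le2C_2n^{-1/2}\quad(j\le n).\tag{4.5}$$

Fix $q_1\in(q,q_0)$ and an integer $T\ge1$ with $2C_2C_Ke^{-q_1T}<\frac14e^{-q(T+1)}$. Follow the above map by a free run of length $T$.

By (4.5), any sequence of pairs $(\omega,e_n)$ with $n\to\infty$ has a subsequence converging in $E\times E$. Its limit is analytic, and all $c_j$ vanish there. By Lemma 4.5(e) the limit generates an invisible solution. By Lemma 4.4(b) that solution has norm at most $2C_2C_Ke^{-q_1T}$ after time $T$. Therefore, for large $n$ and $T_1=T+1$,
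$$\sup\{\|w(T_1)\|:\ \omega(0)\in K,\ \|w(0)\|\le1\}<\tfrac14e^{-qT_1}.$$

Replace the realizable map by an approximating short program, and shorten the last free run accordingly. The strict inequality persists by compactness.

For this program, the linear map just estimated is the derivative at zero of the nonlinear map $w(0)\mapsto w(T_1)$. The second derivative of that map is bounded by (S1), uniformly in $\omega(0)\in K$. This gives $\delta_0$. ∎

### 4.3 Large errors

We would like to replace the estimate by a state decoded from the output. The difficulty is that the gain has no effect when the two outputs agree, and this could happen halfway through the replacement. We prevent it by first adding a high-frequency wave to the estimate. Its Reynolds stress keeps the outputs apart, and viscosity removes it afterwards.

*Proof of Proposition 4.3.* Fix $\delta\in(0,1)$.

**Decoding.** By (S2), two solutions whose outputs agree on $[n,n+1]$ have equal outputs at all times. By Lemma 4.4(a) we can therefore choose $n$ so that $K'=S^nK$ has the property
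$$\omega,v\in K',\quad y_\omega=y_v\quad\Longrightarrow\quad\|\omega-v\|<\delta .\tag{4.6}$$
After a free run of length $n+1$, the true state $\omega$ and the estimate $v$ lie in $K'$. At this moment $e=\Pi(v-\omega)$ and $r=H(v-\omega)$.

By compactness, the conclusion of (4.6) also holds when $y_\omega$ and $y_v$ are sufficiently close. A finite partition of unity on the set of outputs then gives a continuous map $\Psi$ with values in $E$ such that $\|\Psi(y_\omega)-\omega\|\le\delta$ on $K'$.

Choose $L^2$-orthonormal trigonometric polynomials $g_1,\dots,g_m\in E_0$, with span $V$, such that $\Pi(v-\omega)$ is within $\delta$ of $V$ for all $\omega,v\in K'$.

**Waves.** Take $\theta$ and $b_*$ from (2.6). For $1\le i\le k+1$, let $a_i$ be the component of $W_{iN}[b_*]$ orthogonal to $V$. Put $a(s)=\sum_is_ia_i$ for $s\in\mathbb R^{k+1}$. These are trigonometric polynomials in $E_0$. As $N\to\infty$ we have $a_i\rightharpoonup0$ in $H^{-1}$, and (2.5) gives
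$$p_1(\omega,e+a(s))\to p_1(\omega,e)-c_*|s|^2\tag{4.7}$$
uniformly on compact sets of $(\omega,e,s)$.

Let $\gamma(z)=\|y_{\omega+e}-y_\omega\|_\infty$. Since $p(z)$ is the derivative of $y_{\omega+e}-y_\omega$ at zero, $\gamma(z)=0$ implies $p(z)=0$.

**The operations.** Put $\chi_j=\min(1,\gamma/\beta_j)$, with $\beta_1,\beta_2>0$ chosen below. Perform the following steps, evaluating $\chi_j$ at the current state.

1. Replace $(e,r)$ by $(e+a(r,0),0)$.
2. Add $s_*\chi_1a_{k+1}$ to $e$.
3. For $i=1,\dots,m$ in turn, add $\chi_2\,(\Psi(y_\omega)-\omega-e,\,g_i)\,g_i$ to $e$.

At each stage $e=\bar e+a(s)$ with $\bar e\in\Pi(v-\omega)+V$. Step 3 replaces $(\bar e,g_i)$ by a convex combination of itself and $(\Psi(y_\omega)-\omega,g_i)$. So $\bar e$ stays in a compact set $\mathcal C$ which does not depend on $N,s_*,\beta_1,\beta_2$. Fix $s_*$ with
$$|c_*|s_*^2>1+\max_{K'\times\mathcal C}|p_1| .$$

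We claim that, for all large $N$:

- (α) if $\|v-\omega\|\ge\delta$, then $\gamma>0$ after step 1;
- (β) if $\omega,v\in K'$, $\bar e\in\mathcal C$ and $s=(H(v-\omega),s_*)$, then $\gamma>0$ at $e=\bar e+a(s)$.

Claim (β) follows from (4.7) and the choice of $s_*$.

If (α) fails along a sequence $N\to\infty$, we may assume that the corresponding pairs converge to some $(\omega,v)$ with $\|v-\omega\|\ge\delta$. Let $e,r$ be the components of $v-\omega$. By (S3), $y_{\omega+e}=y_\omega$, so $p_1(\omega,e)=0$. Since $p_1$ also vanishes along the sequence, (4.7) gives $r=0$. Then $y_v=y_\omega$, which contradicts (4.6).

For such an $N$, let $\beta_1$ and $\beta_2$ be positive lower bounds for $\gamma$ on the compact sets in (α) and (β).

If $\|v-\omega\|\ge\delta$, then $\chi_1=1$ in step 2, and $\chi_2=1$ throughout step 3. The final $\bar e$ has the same $V$-component as $\Psi(y_\omega)-\omega$, so $\|\bar e\|\le2\delta$. If $\|v-\omega\|<\delta$, the convexity noted above gives $\|\bar e\|\le(\|\Pi\|+1)\delta$.

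**Removal of the waves.** Finish with a free run of length one. The vector $s$ is bounded independently of $N$. By (S3) and (S1),
$$\|S(\omega+\bar e+a(s))-S\omega\|\le C\delta+o(1)\qquad(N\to\infty),$$
uniformly in $\omega,v\in K'$, with $C$ independent of $\delta$. Choose $\delta$ and then $N$ so that the right-hand side is at most $\delta_0/2$.

Step 1 is realizable by Lemma 4.5(a). Each operation in steps 2 and 3 is continuous and preserves analyticity of the states. By Lemmas 4.5(d) and 4.6, it is a uniform limit of realizable maps on the compact set where it is applied. We approximate the operations by short programs, from the last one to the first, and shorten the final free run accordingly. The resulting program has length $T_0=n+2$ and final error at most $\delta_0$. ∎

### 4.4 Fourier–Galerkin form of the filter

Let $\pi_n$ be the projection onto the modes with $|m_1|,|m_2|\le n$. The FG model and the FG filter of order $n$ are obtained by applying $\pi_n$ to the right-hand sides of the evolution equations in (3.1) and (3.2), with initial data in the range of $\pi_n$. They have the form considered in [1], with the gain $\pi_nP\pi_n$.

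**Corollary 4.7 (FG model).** *Let Assumption 2.1 and statement 1 of Theorem 4.1 hold. Let $P$ be the gain constructed above for given $\rho$ and $q\in(0,q_0)$. For all sufficiently large $n$, the FG filter satisfies (3.3) for the FG model, with $C$ and $\varepsilon_0$ independent of $n$.*

*Proof.* The bounds in (S1) hold uniformly in $n$. The map $B:L^2\times L^2\to H^{-3/2}$ is bounded. The operator $(I-\pi_n)e^{\nu t\Delta}$ has norm $O(n^{-1/4}t^{-7/8})$ from $H^{-3/2}$ to $L^2$, and norm $O(n^{-1/4}t^{-1/8})$ on $L^2$.

Apply Duhamel's formula and Gronwall's lemma to the equations and their linearizations. They show that the FG and NS versions of the map $(\omega(0),w(0))\mapsto w(\Theta)$ differ by $o(1)$ in $C^1$, uniformly on bounded sets of FG data. Both maps vanish at $w(0)=0$, so they differ by $o(1)\|w(0)\|$.

Thus (4.3) holds for the FG model with $\frac34$ in place of $\frac12$. The rest of the proof of Theorem 4.1 applies with a smaller $\varepsilon_0$. ∎

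### 4.5 Example: two sensors

The next result shows that Theorem 4.1 can apply when the sensors are far from resolving the flow. For instance, $f_0$ may be the Kolmogorov force, and $H$ may measure the real and imaginary parts of one Fourier coefficient. Making a system observable through its input is a classical idea [24]. The iterated use of $B(\cdot,g)$ parallels [25].

**Corollary 4.8 (Two sensors).** *Let $f_0$ and $H$ satisfy Assumption 2.1, and let $\nu,q_0,\varepsilon>0$ be arbitrary. There are finitely many integers $n_i$ and trigonometric polynomials $g_i$, with $\sum_i\|g_i\|_\infty\le\varepsilon$, such that all statements of Theorem 4.1 hold for the force*
$$f=f_0+\sum_i\cos(2\pi n_it)\,g_i .$$

*Proof.* We may assume $\varepsilon\le1$. Let $\mathcal B$ be a closed ball which is absorbing for all forces with $\sup\|f-f_0\|\le1$.

For a finite family $\Lambda$ of functionals with smooth kernels, let $\alpha(f,\Lambda)$ be the supremum of $\|\xi(1)\|$ over the solutions of (2.2) with
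$$\omega(0),v(0)\in\mathcal B,\qquad\|\xi(0)\|\le1,\qquad\lambda(\xi)\equiv0\text{ on }[0,1]\text{ for all }\lambda\in\Lambda .$$
Statement 1 follows once $\alpha(f,\{\ell\})<e^{-q_0}$.

By Lemma 2.3 and density, a countable subfamily of $\mathcal W$ built from trigonometric polynomials separates the points of $E$. By (S3) and weak compactness, $\alpha(f_0,\Lambda)<e^{-q_0}$ for some finite part $\Lambda$ of it. Enlarge $\Lambda$ so that it contains $\ell$ and all intermediate functionals used to build its elements.

We remove the elements other than $\ell$ one at a time, starting with those built by the largest number of operations. It suffices to show that, for $\lambda\in\Lambda$ and small $\delta>0$,
$$\limsup_{n\to\infty}\alpha\big(f+\delta\cos(2\pi nt)g,\ \Lambda\big)\le\alpha\big(f,\ \Lambda\cup\{\lambda(B(\cdot,g))\}\big).\tag{4.8}$$

Take admissible solutions $\omega_n,v_n,\xi_n$ for the forces on the left, and put $\bar\omega_n=(\omega_n+v_n)/2$. These forces are bounded in $E$ and converge weakly in time to $f$. By parabolic smoothing, a subsequence of the solutions converges in $E$, locally uniformly on $(0,1]$, to solutions $\omega,v,\xi$ for the force $f$.

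Differentiate $\lambda(\xi_n)=0$ twice. With $X$ corresponding to $f$, this gives
$$2\delta\cos(2\pi nt)\,\lambda(B(\xi_n,g))=\lambda(L_{\bar\omega_n}^2\xi_n)-\lambda\big(B(X(t,\omega_n)+X(t,v_n),\xi_n)\big).$$
The right-hand side converges locally uniformly. Its limit is zero, because the zeros of the cosine become dense. Evaluating at the maxima of the cosine, we get $\lambda(B(\xi,g))\equiv0$. This proves (4.8). ∎

Suppose that $f_0$ is steady and has a hyperbolic equilibrium with many unstable directions. For small $\varepsilon$ this equilibrium persists as a periodic solution with the same number of positive Lyapunov exponents. That number therefore places no lower bound on the number of sensors needed by (3.2), even with a precomputed gain.

## 5. Conclusion

For the two-dimensional NS equations with an analytic steady or periodic force and at least two smooth sensors, we have characterized robust exponential estimation on balls of initial conditions. The pointwise inequality of [1] is replaced by the determining property together with the averaged condition $\lambda_H<0$. Under these conditions a precomputed periodic gain attains every rate below $-\lambda_H$, and no estimator attains a rate above it on all balls.

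The gain is obtained from nested limits, and it need not be positive semidefinite. We have no bound on its size, on the overshoot $C$ or on the noise threshold $\varepsilon_0$. In particular, the rejection of large uncertain inputs considered in [1] is not covered. Quantitative bounds, positive semidefinite gains and the case of a single sensor are left for future work.
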